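\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\kk}{\boldsymbol{k}}
\newcommand{\cc}{\boldsymbol{c}}
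\newcommand{\cchi}{\boldsymbol{\chi}}
\newcommand{\nnu}{\boldsymbol{\nu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A capacitary test for total damage in a brain tumor growth model with viscoelastic effects and an unbounded mechanical source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask where the tissue can become totally damaged in the controlled brain tumor model of Cavalleri and Miranville, in two or three dimensions, when the mechanical source of damage grows like the $q$th power of the strain, $0<q\le2$. The load is square integrable in space, uniformly in time, and the drug doses obey a fixed bound. For a general singular potential, the answer is an explicit integral test on the capacities of the neighborhoods of a set. For given load and initial data, total damage is confined, at all times and under all therapies, to one compact set that passes the test. Conversely, every compact subset of the open domain that passes the test is exactly the totally damaged set at a prescribed time, for zero initial displacement and a suitable load, whatever the therapy. This gives a necessary and sufficient condition on the potential for strict separation under all loads. For the logarithmic potential, separation holds in two dimensions. In three dimensions it can fail on any interior compact set of upper Minkowski dimension less than one, but never on a set of positive length.
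\end{abstract}

\section{Introduction}

A treatment of a brain tumor has to be judged by the state in which it leaves the tissue as well as by its effect on the tumor. A model in which tumor growth and lactate kinetics are coupled to viscoelasticity and damage was proposed in \cite{CCMR}, and its optimal control by two drugs was studied in \cite{CM}. The optimality conditions of \cite{CM} rest on a strict separation property: a singular potential keeps the damage away from the value that represents destroyed tissue. That property is proved for a bounded mechanical source of damage. As explained in \cite[Remark 2.3]{CM}, this assumption replaces a bound on the strain, which was not available. It excludes the sources of linear growth allowed in \cite{CCMR} and the quadratic sources of classical damage mechanics (see \cite{FN}). We remove it and ask the following question.
\begin{quote}
\emph{Which parts of the brain can be totally damaged, and can the choice of the therapy enlarge or reduce this class of sets?}
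\end{quote}

Conditions on a potential that guarantee separation have been studied extensively for Cahn--Hilliard equations (see, e.g., \cite{MZ}, \cite{LP}, \cite{GP}, \cite{Poi}). Elliptic equations with a vertical asymptote in the nonlinearity and measure data are treated in \cite{DPP}. Sets where a solution reaches a singular value have also been investigated for stochastic heat equations with repulsion \cite{DMZ} and for the MEMS equation \cite{ES}, in which the singularity is attractive. We are not aware of an earlier necessary and sufficient description of such sets for a damage or phase-field system with a singular potential.

\medskip
\noindent\textbf{The model.} Throughout, $\Omega\subset\RR^n$, $n\in\{2,3\}$, is a bounded $C^2$ domain with outer normal $\nnu$, and $Q\coloneqq\Omega\times(0,T)$. The system of \cite{CM} reads
\begin{subequations}\label{eq:system}
\begin{align}
&\partial_t\varphi-\Delta\varphi=(p(\sigma,z)-\chi_1)\varphi\Big(1-\frac{\varphi}{N}\Big)-\varphi g(\sigma,z),\label{eq:phi}\\
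&\partial_t\sigma-\Delta\sigma+\frac{k_1(\varphi,z)\sigma}{k_2(\varphi,z)+\sigma}=\chi_2S(\varphi,z),\label{eq:sigma}\\
&-\diver\left[\A\varepsilon(\partial_t\uu)+\B(\varphi,z)\varepsilon(\uu)\right]=\ff,\label{eq:u}\\
&\partial_tz-\Delta z+\beta(z)+\pi(z)=\iota-\Psi(x,\varphi,\varepsilon(\uu))\label{eq:z}
\end{align}
\end{subequations}
in $Q$, together with
\begin{gather}
\partial_{\nnu}\varphi=\partial_{\nnu}z=0,\qquad \partial_{\nnu}\sigma=\sigma_\Gamma-\sigma,\qquad\uu=\mathbf 0\qquad\text{on }\partial\Omega\times(0,T),\label{eq:bc}\\
(\varphi,\sigma,\uu,z)(0)=(\varphi_0,\sigma_0,\uu_0,z_0).\label{eq:ic}
\end{gather}
The unknowns are the tumor density $\varphi$, the lactate $\sigma$, the displacement $\uu$ with symmetric gradient $\varepsilon(\uu)$, and the damage $z\in[0,1]$. Total damage means $z=1$. We call $\ff$ the load and the pair of drug concentrations $\cchi=(\chi_1,\chi_2)$ the therapy. The increasing function $\beta$ blows up at $0$ and $1$, and $-\Psi$ is comparable to $|\varepsilon(\uu)|^q$ for large strains, with $0<q\le2$. As in \cite{CM}, we take $\ff\in L^\infty(0,T;L^2(\Omega))$ and $\uu_0\in H^2(\Omega)\cap H^1_0(\Omega)$, and $z_0$ is separated from $0$ and $1$.

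\medskip
\noindent\textbf{The test.} For $s\ge1$, set
\begin{equation}\label{eq:ell}
\delta(s)\coloneqq1-\beta^{-1}(s),\qquad\ell(s)\coloneqq\sqrt{\delta(s)/s}.
\end{equation}
The potential balances a source of size $s$ at distance $\delta(s)$ from total damage, and $\ell(s)$ is the length at which diffusion competes with this balance. Let $E_r\coloneqq\{x\in\RR^n:\dist(x,E)\le r\}$, and let $\capa$ be the $H^1(\RR^n)$-capacity. We say that a compact set $E$ \emph{passes the test} if
\begin{equation}\label{eq:test}
\int_1^\infty\capa\big(E_{\ell(s)}\big)\,s^{\frac2q-1}\dd s<\infty.
\end{equation}
For the logarithmic potential and a quadratic source, this is the condition $\sum_{j\ge1}\capa(E_{2^{-j}})<\infty$.

Fix a bound on the doses. We prove that a compact set $E\subset\Omega$ can be totally damaged if and only if it passes the test (Theorem~\ref{thm:main}). The test remains necessary if each point of $E$ may be destroyed at its own time and under its own therapy, the load and the initial data being fixed. If the test is passed and $\uu_0=\mathbf0$, a single load destroys exactly $E$ at a prescribed time under every therapy. Taking $E$ to be a point determines the potentials for which the separation property of \cite{CM} survives an unbounded source. For the logarithmic potential it survives if $n=2$ and fails if $n=3$.

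Both directions rely on an estimate of the strain by a potential of the mechanical data which is uniform in the therapy, although the therapy changes the stiffness $\B(\varphi,z)$. This estimate is in the spirit of the gradient potential estimates of \cite{DM}. It reflects the fact, familiar in one dimension from \cite{Peg}, that singularities of the strain do not move in a Kelvin--Voigt material. We also borrow Maz'ya's truncation argument for the capacitary strong type inequality (see \cite[Chapter 7]{AH}), the $A_1$ weights of \cite{CR}, and the quadratic barriers used for obstacle problems (see \cite{BF}). Integral conditions on $\capa(E_r)$ occur in the theory of the Dirichlet space as well (see \cite{EKR}).

\medskip
\noindent\textbf{Plan of the paper.} Section~\ref{sec:state} contains the hypotheses and the basic properties of solutions. The strain estimate is proved in Section~\ref{sec:strain}. We confine total damage in Section~\ref{sec:conf} and produce it on a prescribed set in Section~\ref{sec:real}. Section~\ref{sec:char} combines the two results and treats logarithmic and power potentials.

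\section{The state system}\label{sec:state}

\subsection{Notation and preliminaries}

\textbf{Notation.} Function spaces are over $\Omega$ unless stated otherwise. We write
\[
H\coloneqq L^2,\quad V\coloneqq H^1,\quad W\coloneqq\{v\in H^2:\partial_{\nnu}v=0\},\quad W_0\coloneqq H^2\cap H^1_0,
\]
and $\norm{\cdot}_W$ is the $H^2$-norm. Functions on $\Omega$, including derivatives such as $D^2\vv$, are extended by zero when they are integrated over other sets. For compact $E\subset\RR^n$,
\[
\capa(E)\coloneqq\inf\big\{\norm{\psi}_{H^1(\RR^n)}^2:\psi\ge1\text{ a.e.\ in a neighborhood of }E\big\}.
\]
The infimum may be restricted to $\psi\in C_c^\infty(\RR^n)$. The capacity of a ball of radius $r\le1$ is comparable to $r$ if $n=3$ and to $1/\ln(2/r)$ if $n=2$. Finally, $\LL\vv\coloneqq-\diver[\A\varepsilon(\vv)]$, $\kk(x)\coloneqq x|x|^{1-n}$, and
\[
Ih(x)\coloneqq\int_{\RR^n}\frac{h(y)}{|x-y|^{n-1}}\dd y,\qquad
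\M_\lambda h(x)\coloneqq\sup_{r>0}\Big(\frac1{|B_r|}\int_{B_r(x)}|h|^\lambda\dd y\Big)^{1/\lambda}.
\]
Since $\diver\kk=|x|^{1-n}$, we have $\diver(\kk*h)=Ih$.

\medskip
\noindent\textbf{Useful results.} We use the following classical facts, where $1<\lambda<\infty$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P:lame} For $\A$ as in \ref{H:tensors} below, $\LL$ is an isomorphism from $W^{2,\lambda}\cap W_0^{1,\lambda}$ onto $L^\lambda$, and from $W_0^{1,\lambda}$ onto $W^{-1,\lambda}$ (see \cite{ADN}, \cite[Chapter 7]{GM}).
\item\label{P:heat} The Neumann heat semigroup $e^{t\Delta}$ has a nonnegative kernel which is bounded by $C(1+t^{-n/2})e^{-|x-y|^2/(Ct)}$ (see \cite[Theorem 3.2.9]{Dav}).
\item\label{P:cz} If $\lambda<n$, then $I$ is bounded from $L^\lambda(\RR^n)$ to $L^{n\lambda/(n-\lambda)}(\RR^n)$. For compactly supported $h$, the $L^\lambda(\RR^n)$-norms of $\nabla Ih$ and $D^2(\kk*h)$ are at most $C\norm h_{L^\lambda(\RR^n)}$ (see \cite{Ste}).
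\item\label{P:max} If $\lambda<2$, then $\M_\lambda$ is bounded on $L^2(\RR^n)$. If $1\le m<\lambda<2$ and $h\in L^2(\RR^n)$, then $\M_m(\M_\lambda h)\le C\M_\lambda h$ a.e.\ (see \cite{CR}).
\item\label{P:point} We have $|\psi|\le CI|\nabla\psi|$ for compactly supported Lipschitz $\psi$, and $|\nabla\vv|\le CI|D^2\vv|$ a.e.\ in $\Omega$ for $\vv\in W_0$. The second bound follows from \cite[Lemma 4.15]{AF} and the Poincar\'e--Wirtinger inequality in $L^1$, since $\nabla\vv$ has mean zero.
\end{enumerate}

\subsection{Hypotheses}

The following data are fixed once and for all.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H:rates} The functions $p,g,k_1,k_2,S\in C^{0,1}(\RR^2)\cap C^2(\RR^2)$ are bounded and nonnegative, $\inf k_2>0$, and $N>0$.
\item\label{H:tensors} The tensors $\A$ and $\B$ have the usual symmetries of elasticity. On symmetric matrices, $\A$ is constant and positive definite, while $\B\in C^{0,1}(\RR^2)\cap C^2(\RR^2)$ is bounded and positive semidefinite.
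\item\label{H:beta} The function $\beta\in C^2(0,1)$ is strictly increasing, with $\beta(0^+)=-\infty$ and $\beta(1^-)=+\infty$. The function $\pi\in C^{0,1}(\RR)\cap C^2(0,1)$ is nonincreasing.
\item\label{H:data} We have $\iota\in L^\infty(Q)\cap H^1(0,T;H)$, and $\sigma_\Gamma,\sigma_0$ are bounded and nonnegative. Moreover, $\varphi_0,z_0\in W$, with $0\le\varphi_0\le N$ and $0<z_0<1$ in $\Ob$.
\item\label{H:psi} The function $\Psi$ is continuous on $\Ob\times[0,N]\times\RR^{n\times n}_{\rm sym}$ and, for some $q\in(0,2]$ and $c_\Psi,C_\Psi>0$,
\[
c_\Psi|\epsilon|^q-C_\Psi\le-\Psi(x,\varphi,\epsilon)\le C_\Psi(1+|\epsilon|^q).
\]
\end{enumerate}

\begin{remark}
Hypotheses \ref{H:rates}--\ref{H:data} are those of \cite{CM}. Strict monotonicity of $\beta$ is no restriction, since one may add the identity to $\beta$ and subtract it from $\pi$. Hypothesis \ref{H:psi} replaces the assumption $\Psi\in W^{2,\infty}$. It covers the Lipschitz source $-\Psi=(1+|\epsilon|^2)^{1/2}$ and every positive definite quadratic form in $\epsilon$.
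\end{remark}

We also fix $R>0$. A \emph{therapy} is a pair $\cchi\in L^2(0,T;V)\times L^2(Q)$ with $|\chi_1|\le R$ and $0\le\chi_2\le R$ a.e. The \emph{mechanical data} are a pair $(\ff,\uu_0)\in L^\infty(0,T;H)\times W_0$. Constants $C,c>0$ depend only on the fixed data and $R$, while $C_{\ff}$ may also depend on a bound for $\norm{\ff}_{L^\infty(0,T;H)}+\norm{\uu_0}_W$. No constant depends on the therapy or on the solution.

\subsection{Existence and basic estimates}

\begin{defn}
A solution of \eqref{eq:system}--\eqref{eq:ic} is a quadruplet with
\begin{gather*}
\varphi,z\in H^1(0,T;H)\cap L^2(0,T;W),\qquad\uu\in H^1(0,T;W_0),\\
\sigma\in H^1(0,T;V')\cap L^2(0,T;V),
\end{gather*}
and $0\le\varphi\le N$, $\sigma\ge0$, $0<z<1$ a.e.\ in $Q$, which satisfies \eqref{eq:ic}, satisfies \eqref{eq:sigma} with its boundary condition weakly, and satisfies the other equations a.e.\ in $Q$.
\end{defn}

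Our results hold for every solution, so uniqueness is not needed. Given a solution, we set
\[
F\coloneqq\iota-\Psi(x,\varphi,\varepsilon(\uu))-\pi(z),\qquad w\coloneqq1-z,\qquad\kappa(t)\coloneqq1+\norm{\nabla\varphi(t)}_{L^4}+\norm{\nabla z(t)}_{L^4}.
\]
Then, for a constant $C_0$ depending only on the fixed data,
\begin{equation}\label{eq:w}
\partial_tw-\Delta w=\beta(z)-F,\qquad c_\Psi|\varepsilon(\uu)|^q-C_0\le F\le C_0(1+|\nabla\uu|^q).
\end{equation}
Equation \eqref{eq:u} and hypothesis \ref{H:tensors} give
\begin{gather}
\partial_t\uu=\LL^{-1}\ff+\LL^{-1}\diver[\B(\varphi,z)\varepsilon(\uu)],\label{eq:ode}\\
|\diver[\B(\varphi,z)\varepsilon(\uu)]|\le C|D^2\uu|+C(|\nabla\varphi|+|\nabla z|)|\nabla\uu|.\label{eq:div}
\end{gather}

\begin{prop}\label{prop:basic}
For all mechanical data and every therapy, a solution exists. Every solution satisfies $z\in C^0(\overline Q)$, $z\ge c>0$, and, for $t\in[0,T]$,
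\begin{align}
\norm{\uu(t)}_{W^{1,6}}&\le C\Big(\norm{\uu_0}_W+\int_0^t\norm{\ff}_H\dd t'\Big),\label{eq:W16}\\
\int_0^t\kappa^4\dd t'&\le C\Big(1+\int_0^t\norm{\nabla\uu}_{L^6}^{2q}\dd t'\Big).\label{eq:kappa}
\end{align}
In particular, $\norm\kappa_{L^4(0,T)}\le C_{\ff}$.
\end{prop}

\begin{proof}
\emph{Estimates.} The reaction terms in \eqref{eq:phi} and \eqref{eq:sigma} are bounded by $C$. Hence $\varphi$ and $\sigma$ are bounded by $C$ in the spaces of the definition. Since $H\hookrightarrow W^{-1,6}$, \ref{P:lame} and \eqref{eq:ode} give $\norm{\partial_t\uu}_{W^{1,6}}\le C\norm{\ff}_H+C\norm{\uu}_{W^{1,6}}$. The Gronwall inequality yields \eqref{eq:W16}, and so $F\in L^\infty(0,T;L^3)$.

Let $\beta_j$ be the truncation of $\beta$ at $\pm j$. We test \eqref{eq:z} with $|\beta_j(z)|^{\lambda-2}\beta_j(z)$, which is a nondecreasing Lipschitz function of $z$. Since $\beta(z_0)$ is bounded, letting $j\to\infty$ gives
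\[
\norm{\beta(z)}_{L^\lambda(\Omega\times(0,t))}\le C+C\norm F_{L^\lambda(\Omega\times(0,t))},\qquad\lambda=2,3.
\]
By linear parabolic regularity, the norm of $z$ in $H^1(0,t;H)\cap L^2(0,t;W)$ is at most $C+C\norm F_{L^2(0,t;H)}$. The Gagliardo--Nirenberg inequality $\norm{\nabla v}_{L^4}^4\le C\norm v_{L^\infty}^2\norm v_W^2$ now gives \eqref{eq:kappa}. By \eqref{eq:ode} and \eqref{eq:div}, $\norm{\partial_t\uu}_W\le C\norm{\ff}_H+C\kappa\norm{\uu}_W$, whence $\norm{\uu}_{H^1(0,T;W_0)}\le C_{\ff}$.

By \ref{P:heat}, $e^{t\Delta}$ maps $L^3$ to $C^0(\Ob)$ with norm at most $Ct^{-1/2}$ for $t\le T$, and $t^{-1/2}\in L^{3/2}(0,T)$. As $F-\beta(z)\in L^3(Q)$ and $z_0\in W$, the Duhamel formula shows that $z\in C^0(\overline Q)$. If $0<c\le\min z_0$ and $\beta(c)\le-C_0$, testing \eqref{eq:z} with $-(c-z)^+$ gives $z\ge c$.

\emph{Existence.} Choose smooth, compactly supported $\Psi_j$ that converge to $\Psi$ locally uniformly on its domain and satisfy $|\Psi_j|\le C(1+|\epsilon|^q)$. By \cite[Theorem 2.6]{CM} (see also \cite{CCMR}), the system has a solution under \ref{H:rates}--\ref{H:data} whenever the source belongs to $W^{2,\infty}$. This applies to $\Psi_j$. The norm estimates above use only the bound on $|\Psi_j|$, so they are uniform in $j$. By the Aubin--Lions theorem, a subsequence converges weakly in the spaces of the definition, and $\varphi_j,\sigma_j,z_j,\nabla\uu_j$ converge a.e.\ in $Q$. Since $\beta(z_j)$ is bounded in $L^2(Q)$, Fatou's lemma gives $0<z<1$ a.e.\ for the limit. All nonlinear terms in the weak formulation are bounded in $L^2(Q)$ and converge a.e., hence weakly. The limit is therefore a solution.
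\end{proof}

Since $z$ is continuous, the \emph{totally damaged set} $\{x\in\Ob:z(x,t)=1\}$ is well defined and compact for every $t$.

\section{A potential estimate for the strain}\label{sec:strain}

We fix the exponents
\[
m\coloneqq\frac74,\qquad\theta\coloneqq\frac nm-1\in(0,1),\qquad m^*\coloneqq\frac{nm}{n-m}=\frac n\theta>2.
\]
For $h\in L^m$, $x\in\RR^n$, and $\rho\ge0$, we define the truncated potential of Wolff type
\[
P_\rho h(x)\coloneqq\int_\rho^\infty\norm h_{L^m(B_r(x))}\frac{\dd r}{r^{1+\theta}}.
\]
For fixed $x$ and $\rho>0$, this is an equivalent norm on $L^m$. We will apply the Gronwall inequality to \eqref{eq:ode} in these norms, with constants independent of $x$ and $\rho$. A change of variable shows that $\rho^\theta P_\rho h(x)$ is nondecreasing in $\rho$. Also, $B_r(x)\subset B_{(1+|x-y|/\rho)r}(y)$ for $r\ge\rho$. Hence, for $0<\rho\le\rho'$,
\begin{equation}\label{eq:scaling}
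P_{\rho'}h\le P_\rho h\le\Big(\frac{\rho'}\rho\Big)^\theta P_{\rho'}h,\qquad P_\rho h(x)\le\Big(1+\frac{|x-y|}\rho\Big)P_\rho h(y).
\end{equation}

\begin{lemma}\label{lem:P}
Let $\vv\in W_0$, $a\in L^4$, and $x\in\Ob$. Then $|\nabla\vv|\le CP_0(D^2\vv)$ a.e.\ in $\Omega$, and
\begin{align}
r^{-\theta}\norm{\nabla\vv}_{L^{m^*}(B_r(x))}&\le CP_r(D^2\vv)(x)&&\text{for }r>0,\label{eq:grad}\\
P_\rho(a\nabla\vv)(x)&\le C\norm a_{L^4}P_\rho(D^2\vv)(x)&&\text{for }0<\rho\le1.\label{eq:prod}
\end{align}
Moreover, if $D\supseteq\Omega$ is a bounded Lipschitz domain and $h\in H$, then
\begin{equation}\label{eq:PI}
P_0h\le C_D\,I(\one_D\M_mh)\quad\text{in }\overline D.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=|D^2\vv|$. By Fubini's theorem and the H\"older inequality,
\begin{equation}\label{eq:tail}
\int_{|y-x|>r}\frac{h(y)}{|x-y|^{n-1}}\dd y\le C\int_r^\infty\norm h_{L^1(B_{r'}(x))}\frac{\dd r'}{(r')^n}\le CP_rh(x).
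\end{equation}
With $r=0$ and \ref{P:point}, this proves the first claim. For $r>0$, let $h'=h\one_{B_{2r}(x)}$. By \ref{P:cz}, $\norm{Ih'}_{L^{m^*}(\RR^n)}\le C\norm{h'}_{L^m}\le Cr^\theta P_rh(x)$. By \eqref{eq:tail}, $I(h-h')\le CP_rh(x)$ in $B_r(x)$. These two bounds give \eqref{eq:grad}.

Since $1/m=1/n+1/m^*$, for $\rho\le r\le1$ we obtain
\[
\norm{a\nabla\vv}_{L^m(B_r(x))}\le\norm a_{L^n(B_r(x))}\norm{\nabla\vv}_{L^{m^*}(B_r(x))}\le Cr^{1-\frac n4+\theta}\norm a_{L^4}P_\rho h(x).
\]
For $r>1$, the left-hand side is at most $C\norm a_{L^4}P_\rho h(x)$, by \eqref{eq:grad} with radius $1+\diam\Omega$. Integration against $r^{-1-\theta}\dd r$ gives \eqref{eq:prod}, because $n<4$.

Finally, let $h\in H$, $x\in\overline D$, and $d=\diam D$. For $y\in B_r(x)$ we have $r^{-n/m}\norm h_{L^m(B_r(x))}\le C\M_mh(y)$. If $r\le2d$, then $|B_r(x)\cap D|\ge c_Dr^n$, and averaging in $y$ gives
\[
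r^{-1-\theta}\norm h_{L^m(B_r(x))}\le C_Dr^{-n}\int_{B_r(x)\cap D}\M_mh\dd y.
\]
Thus the part of $P_0h(x)$ over $(0,2d)$ is bounded as in \eqref{eq:PI}. The part over $(2d,\infty)$ is a fixed multiple of the part over $(d,2d)$, since $\norm h_{L^m(B_r(x))}$ is constant for $r>d$.
\end{proof}

\begin{lemma}\label{lem:T}
Let $\TT h$ denote either $D^2\LL^{-1}h$ or the restriction of $D^2(\kk*h)$ to $\Omega$. Then
\[
P_\rho(\TT h)(x)\le CP_\rho h(x)\qquad\text{for all }h\in L^m,\ x\in\Ob,\ \rho\ge0.
\]
\end{lemma}

\begin{proof}
All balls are centered at $x$. We first show that
\begin{equation}\label{eq:off}
\norm{\TT h}_{L^m(B_r)}\le C\frac rd\norm h_{L^m}\qquad\text{if }h=0\text{ in }B_d\text{ and }r\le d.
\end{equation}
Since $\TT$ is bounded on $L^m$, we may assume $r<d/8$. We may also assume $d\le\diam\Omega$, as otherwise $h=0$. For the second operator, $|D^2\kk(y)|\le C|y|^{-n}$ gives $|\TT h|\le Cd^{-n/m}\norm h_{L^m}$ in $B_r$, and \eqref{eq:off} follows from $n/m>1$.

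For the first operator, let $\vv=\LL^{-1}h$, so that $\norm{\nabla\vv}_{L^{m^*}}\le C\norm h_{L^m}$. If $B_{d/4}\subset\Omega$, let $\cc$ be the mean of $\vv$ over $B_{d/4}$. Otherwise let $\cc=\mathbf0$; in this case the zero extension of $\vv$ vanishes on a fixed fraction of $B_d$. In both cases, the Poincar\'e inequality gives $\norm{\vv-\cc}_{L^{m^*}(B_{d/4})}\le Cd\norm h_{L^m}$. Take $\zeta\in C_c^\infty(B_{d/4})$ with $\zeta=1$ in $B_{d/8}$ and $|D^i\zeta|\le Cd^{-i}$ for $i=1,2$. Then $\zeta(\vv-\cc)\in W^{2,m}\cap W^{1,m}_0$ and, since $\zeta h=0$,
\[
|\LL(\zeta(\vv-\cc))|\le C\big(d^{-1}|\nabla\vv|+d^{-2}|\vv-\cc|\big)\one_{B_{d/4}}.
\]
By \ref{P:lame}, used with $\lambda=m^*$ and, for uniqueness, with $\lambda=m$, we get $\norm{D^2\vv}_{L^{m^*}(B_{d/8})}\le Cd^{-1}\norm h_{L^m}$. The H\"older inequality on $B_r$ contributes a factor $Cr$ and proves \eqref{eq:off}.

We now split a general $h$ into its restrictions to $B_r$ and to the annuli $B_{2^jr}\setminus B_{2^{j-1}r}$, $j\ge1$. By \eqref{eq:off},
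\[
\norm{\TT h}_{L^m(B_r)}\le C\sum_{j\ge0}2^{-j}\norm h_{L^m(B_{2^jr})}.
\]
Therefore $P_\rho(\TT h)(x)\le C\sum_{j\ge0}2^{-j(1-\theta)}P_{2^j\rho}h(x)\le CP_\rho h(x)$, because $\theta<1$.
\end{proof}

Combining Lemma~\ref{lem:T} with \eqref{eq:ode}, \eqref{eq:div}, and \eqref{eq:prod}, we see that every solution satisfies
\begin{equation}\label{eq:key}
P_\rho\big(D^2(\partial_t\uu-\LL^{-1}\ff)\big)(x)\le C\kappa\,P_\rho(D^2\uu)(x)
\end{equation}
a.e.\ in $(0,T)$, for all $x\in\Ob$ and $0<\rho\le1$. We introduce
\[
\Lambda_\rho\coloneqq P_\rho(D^2\uu_0)+\int_0^TP_\rho(\ff(t))\dd t,\qquad\Theta\coloneqq|\nabla\uu_0|+\int_0^T|\nabla\partial_t\uu|\dd t.
\]
The function $\Theta\in L^6$ dominates $|\nabla\uu(t)|$ for all $t$. The function $\Lambda_\rho$ depends only on the mechanical data. It inherits \eqref{eq:scaling}, and so it is continuous for $\rho>0$.

\begin{prop}\label{prop:strain}
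For every therapy and every solution,
\begin{equation}\label{eq:strain}
r^{-\theta}\norm\Theta_{L^{m^*}(B_r(x))}\le C_{\ff}\,\Lambda_{\min\{r,1\}}(x)\qquad\text{for all }x\in\Ob,\ r>0.
\end{equation}
Moreover, there is a nonnegative $G\in H^1(\RR^n)$, depending only on $\Omega$ and the mechanical data, such that $\Lambda_0\le G$ a.e.\ in $\{\dist(\cdot,\Omega)<2\}$.
\end{prop}

\begin{proof}
Let $\rho=\min\{r,1\}$ and $Y(t)\coloneqq P_\rho(D^2\uu_0)(x)+\int_0^tP_\rho(D^2\partial_t\uu)(x)\dd t'$. Then $P_\rho(D^2\uu(t))(x)\le Y(t)$. By \eqref{eq:key} and Lemma~\ref{lem:T}, $Y'\le CP_\rho(\ff)(x)+C\kappa Y$. Hence $Y(T)\le C_{\ff}\Lambda_\rho(x)$, and \eqref{eq:strain} follows from \eqref{eq:grad} and the Minkowski inequality.

Let $D$ be a ball containing $\{\dist(\cdot,\Omega)<2\}$. By \eqref{eq:PI}, $\Lambda_0\le CIh$ in $D$, where
\[
h\coloneqq\one_D\Big(\M_m(D^2\uu_0)+\int_0^T\M_m(\ff(t))\dd t\Big).
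\]
By \ref{P:max}, $h\in L^2(\RR^n)$, and by \ref{P:cz}, $Ih\in H^1_{\rm loc}(\RR^n)$. We obtain $G$ by cutting off $CIh$ outside $D$.
\end{proof}

\begin{remark}
Letting $r\to0$ in \eqref{eq:strain} gives $|\nabla\uu|\le C_{\ff}G$ a.e.\ in $Q$. Thus one $H^1$ function of $x$ bounds the strain at all times and under all therapies.
\end{remark}

\section{Confinement of total damage}\label{sec:conf}

The functions $\delta$ and $\ell$ in \eqref{eq:ell} are continuous, take values in $(0,1)$, and decrease strictly to $0$. With $\ell_j\coloneqq\ell(2^{qj})$, monotonicity shows that the test \eqref{eq:test} is equivalent to
\begin{equation}\label{eq:sum}
\sum_{j\ge0}4^j\capa(E_{\ell_j})<\infty.
\end{equation}
We fix $s_0\ge1$ with $\delta(s_0)\le\min(1-z_0)$.

\begin{thm}\label{thm:conf}
Assume \ref{H:rates}--\ref{H:psi} and let the mechanical data be given. There is a constant $C_*=C_{\ff}$ such that, for every therapy and every solution,
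\begin{equation}\label{eq:lower}
1-z(x,t)\ge\delta(s)\Big(1-C_*\frac{1+\Lambda_{\ell(s)}(x)^q}{s}\Big)\qquad\text{for all }(x,t)\in\overline Q,\ s\ge s_0.
\end{equation}
The set
\[
Z\coloneqq\big\{x\in\Ob:C_*\big(1+\Lambda_{\ell(s)}(x)^q\big)\ge s\text{ for all }s\ge s_0\big\}
\]
is compact and passes the test. On each compact subset of $\Ob\setminus Z$, the damage is bounded away from $1$, uniformly with respect to time, therapy, and solution.
\end{thm}

\begin{proof}
\emph{A stationary barrier.} Fix $s\ge s_0$ and write $\delta=\delta(s)$, $\ell=\ell(s)$, so that $\delta=\ell^2s$. The function $F^*\coloneqq C_0(1+\Theta^q)\in H$ does not depend on time, and $F\le F^*$ by \eqref{eq:w}. Define
\[
F^*_\ell\coloneqq(1-\ell^2\Delta)^{-1}F^*=\int_0^\infty e^{-t}e^{\ell^2t\Delta}F^*\dd t\in W,\qquad\underline w\coloneqq\delta-\ell^2F^*_\ell.
\]
Then $\underline w\le\delta\le w(0)$ and $-\Delta\underline w=s-F^*-\ell^{-2}\underline w$. On the set $\{\underline w>w\}$ we have $\underline w>0$. There we also have $w<\delta$, that is, $\beta(z)>s$. Consequently, a.e.\ on this set,
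\[
(\partial_t-\Delta)(\underline w-w)=(s-\beta(z))+(F-F^*)-\ell^{-2}\underline w\le0.
\]
Testing with $(\underline w-w)^+$ gives
\begin{equation}\label{eq:barrier}
w\ge\underline w=\delta\,(1-F^*_\ell/s).
\end{equation}

\emph{Estimate of the barrier.} Let $a(x)\coloneqq1+\Lambda_\ell(x)^q$. Since $q\le m^*$, the H\"older inequality, \eqref{eq:strain}, and \eqref{eq:scaling} give
\[
\int_{B_r(x)}F^*\dd y\le C_{\ff}\,a(x)\,r^n\big(1+(\ell/r)^{q\theta}\big)\qquad\text{for all }r>0.
\]
We use this with $r=j\ell\sqrt t$, $j\ge1$, and sum the Gaussian bound \ref{P:heat} over the corresponding annuli. As $\ell<1$, we find
\[
e^{\ell^2t\Delta}F^*(x)\le C_{\ff}\,a(x)(1+t^{n/2})(1+t^{-q\theta/2}).
\]
Since $q\theta<2$, the right-hand side is integrable against $e^{-t}\dd t$. Hence $F^*_\ell\le C_*a$ a.e.\ in $\Omega$. Together with \eqref{eq:barrier} and the continuity of $z$ and $\Lambda_\ell$, this proves \eqref{eq:lower}.

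The same continuity shows that $Z$ is compact. If $x\in\Ob\setminus Z$, then for some $s$ the right-hand side of \eqref{eq:lower} is bounded below by a positive constant near $x$. A finite covering gives the last assertion of the theorem.

\emph{The set $Z$ passes the test.} Let $s\ge\max\{s_0,2C_*\}$, $x\in Z$, and $|y-x|<2\ell(s)$. By \eqref{eq:scaling},
\[
\Big(\frac s{2C_*}\Big)^{1/q}\le\Lambda_{\ell(s)}(x)\le3\Lambda_{\ell(s)}(y)\le3\Lambda_0(y).
\]
After multiplying the function $G$ of Proposition~\ref{prop:strain} by a constant, we therefore have $G\ge2^j$ a.e.\ in a neighborhood of $Z_{\ell_j}$, for all large $j$. For these $j$, the function $\min\{(2^{1-j}G-1)^+,1\}$ is admissible for $\capa(Z_{\ell_j})$, so
\[
4^j\capa(Z_{\ell_j})\le4\int_{\{2^{j-1}<G<2^j\}}|\nabla G|^2\dd x+4^j\,|\{G>2^{j-1}\}|.
\]
The sum of the right-hand sides is at most $C\norm G_{H^1(\RR^n)}^2$. This proves \eqref{eq:sum} for $Z$.
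\end{proof}

\section{Total damage on a prescribed set}\label{sec:real}

Let $\mu:(0,\ell(1)]\to[1,\infty)$ be the inverse of $\ell$. It is decreasing, whereas $r^2\mu(r)=\delta(\mu(r))$ is increasing and tends to $0$ as $r\to0$. In particular,
\begin{equation}\label{eq:mu}
\beta(1-r^2\mu(r))=\mu(r),\qquad\mu(r/2)\le4\mu(r).
\end{equation}
We first show that a source of size $\mu(r)$ at every scale $r$ overcomes the potential. We write $Q_r(x,t)\coloneqq B_r(x)\times(t-r^2,t)$.

\begin{lemma}\label{lem:collapse}
Let $0<r_0\le\ell(1)$ and $Q_{r_0}(x_0,t_0)\subset Q$. Suppose that a solution satisfies
\[
F\ge32\mu(r)+28r_0^{-2}\quad\text{a.e.\ in }Q_r(x_0,t_0),\text{ for every }r\in(0,r_0].
\]
Then $z(x_0,t_0)=1$.
\end{lemma}

\begin{proof}
Let $b(r)\coloneqq\mu(r)+r_0^{-2}$. We claim that
\begin{equation}\label{eq:ind}
w\le r^2b(r)\quad\text{in }\overline{Q_r(x_0,t_0)}
\end{equation}
for $r=2^{-j}r_0$, $j\ge0$. For $r=r_0$ this follows from $w\le1$. Assume \eqref{eq:ind} for some $r$, and take $(x_1,t_1)\in\overline{Q_{r/2}(x_0,t_0)}$. In the cylinder $Q'\coloneqq Q_{r/2}(x_1,t_1)\subset Q_r(x_0,t_0)$, consider
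\[
\overline w(x,t)\coloneqq(r/2)^2\mu(r/2)+4b(r)\big(|x-x_1|^2+t_1-t\big).
\]
On the parabolic boundary of $Q'$ we have $\overline w\ge r^2b(r)\ge w$. Where $w>\overline w$, \eqref{eq:mu} gives $\beta(z)\le\mu(r/2)\le4\mu(r)$, and hence
\[
(\partial_t-\Delta)w=\beta(z)-F\le-28b(r)\le-4(2n+1)b(r)=(\partial_t-\Delta)\overline w.
\]
Testing with $(w-\overline w)^+$ shows that $w\le\overline w$ in $Q'$. By continuity, $w(x_1,t_1)\le(r/2)^2\mu(r/2)$, which gives \eqref{eq:ind} for $r/2$. Letting $r\to0$ in \eqref{eq:ind}, we obtain $w(x_0,t_0)=0$.
\end{proof}

Next we construct a displacement with a large dilatation near $E$. Its dilatation will also dominate the potential of its second derivatives. This is what allows us to absorb the elastic term for all therapies at once. In the rest of this section, constants may depend on $E$.

\begin{lemma}\label{lem:v}
Let $E\subset\Omega$ be a nonempty compact set that passes the test. There are $r_1\in(0,\ell(1)]$ with $E_{r_1}\subset\Omega$, a field $\vv\in W_0$, and a function $\Phi:\Ob\to(0,\infty]$, finite outside $E$, such that
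\begin{enumerate}[(i)]
\item $\diver\vv=\Phi$ a.e.\ in $E_{r_1}$;
\item $\Phi^q\ge\mu(r)$ in $E_r$ for every $r\in(0,r_1]$;
\item $P_0(D^2\vv)\le C\Phi$ in $\Ob$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_j\coloneqq\capa(E_{\ell_j})>0$. Choose $\psi_j\in C_c^\infty(\RR^n)$ with $\psi_j\ge1$ in $E_{\ell_j}$ and $\norm{\psi_j}_{H^1(\RR^n)}^2\le2c_j$. We first make the supports shrink to $E$. Since $|\{\psi_j>1/2\}|\le8c_j$ and $H^1(\RR^n)\hookrightarrow L^6(\RR^n)$, the H\"older inequality gives
\[
\norm{(2\psi_j-1)^+}_{L^2(\RR^n)}^2\le Cc_j^{5/3}.
\]
Let $d_j\coloneqq\max\{\ell_j,c_j^{1/3}\}$, which tends to $0$ by \eqref{eq:sum}, and set
\[
\widetilde\psi_j\coloneqq(2\psi_j-1)^+\min\big\{1,(2-\dist(\cdot,E)/d_j)^+\big\}.
\]
This function is Lipschitz, is supported in $E_{2d_j}$, and is at least $1$ in $E_{\ell_j}$. Moreover,
\[
\norm{\nabla\widetilde\psi_j}_{L^2(\RR^n)}^2\le Cc_j+Cd_j^{-2}c_j^{5/3}\le Cc_j.
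\]

Fix $j_0$ such that $E_{2d_j}\subset\Omega$ for $j\ge j_0$, and define
\[
r_1\coloneqq\ell_{j_0},\qquad h_0\coloneqq\sup_{j\ge j_0}2^j|\nabla\widetilde\psi_j|,\qquad h\coloneqq\one_\Omega\M_{15/8}h_0,\qquad\Phi\coloneqq Ih.
\]
By \eqref{eq:sum}, $h_0\in H$. By \ref{P:max}, $h\in H$ and $\M_mh\le Ch$ a.e.\ in $\Omega$. Outside any neighborhood of $E$, only finitely many $\widetilde\psi_j$ are nonzero. Thus $h_0$ is bounded outside every neighborhood of $E$, and the same follows for $h$ and then for $\Phi$.

Since $h\ge h_0$ a.e., \ref{P:point} gives $\Phi\ge c2^j$ in $E_{\ell_j}$ for $j\ge j_0$. If $\ell_{j+1}<r\le\ell_j$, then $\mu(r)\le2^{q(j+1)}$. So (ii) holds after multiplying $h$ by a constant.

Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $E_{r_1}$, and set $\vv\coloneqq\zeta\,(\kk*h)$. By \ref{P:cz}, $\vv\in W_0$, and (i) holds. Both $|\kk*h|$ and $|\nabla(\kk*h)|$ are at most $C\Phi$ in $\Omega$, so they are bounded on the support of $\nabla\zeta$. Hence $|D^2\vv|\le C|D^2(\kk*h)|+C$ in $\Omega$. By Lemma~\ref{lem:T} and \eqref{eq:PI} with $D=\Omega$,
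\[
P_0(D^2\vv)\le CP_0h+C\le CI(\one_\Omega\M_mh)+C\le C\Phi+C\quad\text{in }\Ob.
\]
As $\Phi\ge(\diam\Omega)^{1-n}\norm h_{L^1}>0$ in $\Ob$, this proves (iii).
\end{proof}

\begin{thm}\label{thm:real}
Assume \ref{H:rates}--\ref{H:psi}. Let $E\subset\Omega$ be a compact set that passes the test, let $\tau\in(0,T]$, and let $\uu_0=\mathbf0$. There is a load $\ff\in L^\infty(0,T;H)$ such that, for every therapy and every solution,
\[
\{x\in\Ob:z(x,\tau)=1\}=E\qquad\text{and}\qquad z<1\quad\text{in }(\Ob\setminus E)\times[0,T].
\]
\end{thm}

\begin{proof}
If $E$ is empty, take $\ff=\mathbf0$; then $Z=\emptyset$ in Theorem~\ref{thm:conf}. Otherwise, let $r_1,\vv,\Phi$ be given by Lemma~\ref{lem:v}. For $0<\eta<\min\{1,\tau,2r_1^2\}$, to be chosen below, set
\[
A\coloneqq\Big(\frac{64(88+C_0)}{c_\Psi\,\eta}\Big)^{1/q},\qquad\ff(t)\coloneqq\frac A\eta\,\one_{(\tau-\eta,\tau)}(t)\,\LL\vv.
\]
Consider any therapy and any solution. In the next two steps, the constants $C$ do not depend on $\eta$.

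\emph{The elastic term is a small perturbation.} By \eqref{eq:W16}, $\uu=\mathbf0$ up to time $\tau-\eta$, and $\norm{\uu(t)}_{W^{1,6}}\le CA$ afterwards. Then \eqref{eq:kappa} gives $\int_0^\tau\kappa^4\dd t\le C(1+\eta A^{2q})\le C/\eta$, so
\begin{equation}\label{eq:small}
\int_{\tau-\eta}^\tau\kappa\dd t\le\eta^{3/4}(C/\eta)^{1/4}\le C\eta^{1/2}.
\end{equation}
For $t\in[\tau-\eta,\tau]$, write
\[
\uu(t)=A\,\frac{t-\tau+\eta}\eta\,\vv+\ee(t).
\]
Then $\ee(\tau-\eta)=\mathbf0$ and $\partial_t\ee=\partial_t\uu-\LL^{-1}\ff$. Fix $x\in\Ob$ and $0<\rho\le1$, and let $Y$ be the maximum of $P_\rho(D^2\ee(t))(x)$ over $[\tau-\eta,\tau]$, which is finite. By \eqref{eq:key} and \eqref{eq:small},
\[
Y\le C\eta^{1/2}\big(AP_\rho(D^2\vv)(x)+Y\big).
\]
For small $\eta$, Lemma~\ref{lem:v}(iii) therefore gives $Y\le C\eta^{1/2}A\Phi(x)$. We let $\rho\to0$ and use Lemma~\ref{lem:P} to obtain $|\diver\ee(t)|\le C\eta^{1/2}A\Phi$ a.e.\ in $\Omega$. We now fix $\eta$ so small that this last factor $C\eta^{1/2}$ is at most $1/4$. The choice does not depend on the therapy or on the solution.

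\emph{Every point of $E$ is totally damaged.} For $t\in[\tau-\eta/2,\tau]$, Lemma~\ref{lem:v}(i) gives $\diver\uu(t)\ge A\Phi/4$ a.e.\ in $E_{r_1}$. Hence $|\varepsilon(\uu(t))|\ge A\Phi/8$ there. Let $r_0\coloneqq\sqrt{\eta/2}<r_1$, $x_0\in E$, and $0<r\le r_0$. We use \eqref{eq:w}, Lemma~\ref{lem:v}(ii), and the inequalities $8^q\le64$, $\mu\ge1$, $\eta<1$. They give, a.e.\ in $Q_r(x_0,\tau)$,
\[
F\ge\frac{c_\Psi A^q}{64}\mu(r)-C_0\ge\frac{88\,\mu(r)}\eta\ge32\mu(r)+28r_0^{-2}.
\]
By Lemma~\ref{lem:collapse}, $z(x_0,\tau)=1$.

\emph{No other point is.} If $x\in\Ob\setminus E$, then $\Lambda_0(x)=AP_0(\LL\vv)(x)\le CA\Phi(x)<\infty$. Thus $x\notin Z$, and Theorem~\ref{thm:conf} gives $z(x,t)<1$ for all $t$.
\end{proof}

\section{The characterization and the strict separation property}\label{sec:char}

We can now answer the question of the introduction.

\begin{thm}\label{thm:main}
Assume \ref{H:rates}--\ref{H:psi}, and fix the dose bound $R$. For a compact set $E\subset\Omega$, the following are equivalent.
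\begin{enumerate}[(a)]
\item There are mechanical data such that each point of $E$ is totally damaged at some time, for some therapy and some solution.
\item The set $E$ passes the test \eqref{eq:test}.
\item For every $\tau\in(0,T]$, there is a load such that, with $\uu_0=\mathbf0$, the totally damaged set at time $\tau$ equals $E$ for every therapy and every solution.
\end{enumerate}
\end{thm}

\begin{proof}
If (a) holds, then $E$ is contained in the set $Z$ of Theorem~\ref{thm:conf}, and (b) follows. Theorem~\ref{thm:real} shows that (b) implies (c). Since solutions exist by Proposition~\ref{prop:basic}, (c) implies (a).
\end{proof}

\begin{remark}
The implication from (a) to (b) also holds for compact sets that meet $\partial\Omega$; we have proved the converse only for interior sets. The load in (c) depends on $R$, whereas the class of sets depends only on $\beta$ and $q$.
\end{remark}

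\begin{cor}[Strict separation]\label{cor:sep}
Assume \ref{H:rates}--\ref{H:psi}, and consider the condition
\begin{equation}\label{eq:sep}
\int_1^\infty\frac{s^{\frac2q-1}}{\ln(2/\ell(s))}\dd s=\infty\quad\text{if }n=2,\qquad\int_1^\infty\ell(s)\,s^{\frac2q-1}\dd s=\infty\quad\text{if }n=3.
\end{equation}
If \eqref{eq:sep} holds, then for all mechanical data there are $0<r_*\le r^*<1$ such that $r_*\le z\le r^*$ in $\overline Q$ for every therapy and every solution. If it fails, there are mechanical data for which $z$ reaches $1$ for every therapy and every solution.
\end{cor}

\begin{proof}
Condition \eqref{eq:sep} says that a single point fails the test. In that case every nonempty compact set fails it, so $Z=\emptyset$. Theorem~\ref{thm:conf} and Proposition~\ref{prop:basic} then give the two bounds. Otherwise, we apply Theorem~\ref{thm:real} to a point.
\end{proof}

To read the test geometrically when $n=3$, we recall two standard bounds. Let $E$ be compact and $0<r\le1$. If $E$ can be covered by $Cr^{-d}$ balls of radius $r$, subadditivity gives
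\begin{equation}\label{eq:upper}
\capa(E_r)\le Cr^{1-d}.
\end{equation}
If $\mathcal H^d(E)>0$ for some $d\in(0,1]$, then, with $c>0$ depending on $E$ and $d$,
\begin{equation}\label{eq:frostman}
\capa(E_r)\ge cr^{1-d}\quad\text{if }d<1,\qquad\capa(E_r)\ge\frac c{\ln(2/r)}\quad\text{if }d=1.
\end{equation}
Indeed, Frostman's lemma provides a probability measure on $E$ that gives mass at most $C\rho^d$ to balls of radius $\rho$. Its convolution with $\one_{B_r}/|B_r|$ is supported in $E_r$ and gives such balls mass at most $C\min\{\rho^3r^{d-3},\rho^d,1\}$. Integrating against $\rho^{-2}\dd\rho$, we bound its Newtonian energy by $Cr^{d-1}$ or $C\ln(2/r)$, respectively. This proves \eqref{eq:frostman}.

\begin{cor}[Logarithmic potential]\label{cor:log}
Assume \ref{H:rates}--\ref{H:psi} with $\beta(r)=C_1\ln\frac r{1-r}$, $C_1>0$. A compact set $E$ passes the test if and only if
\begin{equation}\label{eq:log}
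\sum_{j\ge1}j^{\frac2q-1}\capa(E_{2^{-j}})<\infty.
\end{equation}
If $n=2$, strict separation holds for all mechanical data. If $n=3$, then:
\begin{enumerate}[(i)]
\item every compact $E\subset\Omega$ of upper Minkowski dimension less than $1$ has property (c) of Theorem~\ref{thm:main};
\item $\mathcal H^1(Z)=0$ for all mechanical data, so the union of the totally damaged sets over all times and therapies contains no nonconstant curve;
\item there is a countable compact $E\subset\Omega$ that does not have property (a).
\end{enumerate}
\end{cor}

\begin{proof}
Here $\delta(s)=(1+e^{s/C_1})^{-1}$, so $2^{-Cs}\le\ell(s)\le2^{-cs}$ for $s\ge1$. Monotonicity and a linear change of variable turn \eqref{eq:test} into \eqref{eq:log}. Since $q\le2$, we have $j^{2/q-1}\ge1$. The series therefore diverges whenever $\capa(E_{2^{-j}})\ge c/j$. This is the case for a point in the plane and, by \eqref{eq:frostman}, for a set of positive length in space. The planar statement and (ii) follow, and (i) follows from \eqref{eq:upper}.

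For (iii), assume $0\in\Omega$ and take, with $i_0$ large,
\[
E\coloneqq\bigcup_{i\ge i_0}\big(B_{2^{-i}}(0)\cap2^{-4^i}\mathbb Z^3\big).
\]
This set is countable and contains its only accumulation point $0$, so it is compact. For $i\ge i_0$ and $j\le4^i$, the set $E_{2^{-j}}$ contains $B_{2^{-i-1}}(0)$. The series \eqref{eq:log} is thus at least $c\,4^i2^{-i}$ for every $i\ge i_0$, and it diverges.
\end{proof}

By (i) and (iii), some Cantor sets of positive dimension can be totally damaged while some countable sets cannot. Hence the class in Theorem~\ref{thm:main} cannot, in general, be described by the vanishing or finiteness of a Hausdorff measure of $E$, or by the capacity of $E$ itself.

\begin{ex}[Power potentials]
Suppose that $\beta(r)$ is comparable to $(1-r)^{-\gamma}$ near $1$, with $\gamma>0$. Then $\ell(s)$ is comparable to $s^{-(\gamma+1)/(2\gamma)}$, and the test becomes
\[
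\int_0^1\capa(E_r)\frac{\dd r}{r^{1+\alpha}}<\infty,\qquad\alpha\coloneqq\frac{4\gamma}{q(\gamma+1)}.
\]
If $n=2$, strict separation always holds. If $n=3$, it holds for all mechanical data exactly when
\[
\gamma\ge\frac q{4-q},
\]
which means $\gamma\ge1/3$ for a source of linear growth and $\gamma\ge1$ for a quadratic one. Below this threshold we have $\alpha<1$, and \eqref{eq:frostman} gives $\mathcal H^{1-\alpha}(Z)=0$. By \eqref{eq:upper}, every compact $E\subset\Omega$ of upper Minkowski dimension less than $1-\alpha$ then has property (c).
\end{ex}

\begin{thebibliography}{CCMR25}\small
\bibitem[AF03]{AF} R.~A. Adams and J.~J.~F. Fournier, \emph{Sobolev Spaces}, 2nd ed., Academic Press, 2003.
\bibitem[AH96]{AH} D.~R. Adams and L.~I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, 1996.
\bibitem[ADN64]{ADN} S. Agmon, A. Douglis, and L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, \emph{Comm. Pure Appl. Math.} 17 (1964).
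\bibitem[BF76]{BF} H. Brezis and A. Friedman, Estimates on the support of solutions of parabolic variational inequalities, \emph{Illinois J. Math.} 20 (1976).
\bibitem[CCMR25]{CCMR} G. Cavalleri, P. Colli, A. Miranville, and E. Rocca, On a brain tumor growth model with lactate metabolism, viscoelastic effects, and tissue damage, arXiv:2502.02126.
\bibitem[CM25]{CM} G. Cavalleri and A. Miranville, Optimal control on a brain tumor growth model with lactate metabolism, viscoelastic effects, and tissue damage, arXiv:2503.17049.
\bibitem[CR80]{CR} R.~R. Coifman and R. Rochberg, Another characterization of BMO, \emph{Proc. Amer. Math. Soc.} 79 (1980).
\bibitem[DMZ06]{DMZ} R.~C. Dalang, C. Mueller, and L. Zambotti, Hitting properties of parabolic s.p.d.e.'s with reflection, \emph{Ann. Probab.} 34 (2006).
\bibitem[Dav89]{Dav} E.~B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.
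\bibitem[DPP06]{DPP} L. Dupaigne, A.~C. Ponce, and A. Porretta, Elliptic equations with vertical asymptotes in the nonlinear term, \emph{J. Anal. Math.} 98 (2006).
\bibitem[DM11]{DM} F. Duzaar and G. Mingione, Gradient estimates via non-linear potentials, \emph{Amer. J. Math.} 133 (2011).
\bibitem[EKR06]{EKR} O. El-Fallah, K. Kellay, and T. Ransford, Cyclicity in the Dirichlet space, \emph{Ark. Mat.} 44 (2006).
\bibitem[ES17]{ES} C. Esteve and Ph. Souplet, No touchdown at points of small permittivity and nontrivial touchdown sets for the MEMS problem, arXiv:1706.04375.
\bibitem[FN96]{FN} M. Fr\'emond and B. Nedjar, Damage, gradient of damage and principle of virtual power, \emph{Internat. J. Solids Structures} 33 (1996).
\bibitem[GP25]{GP} C.~G. Gal and A. Poiatti, Unified framework for the separation property in binary phase-segregation processes with singular entropy densities, \emph{European J. Appl. Math.} 36 (2025), 40--67.
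\bibitem[GM12]{GM} M. Giaquinta and L. Martinazzi, \emph{An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs}, 2nd ed., Edizioni della Normale, 2012.
\bibitem[LP18]{LP} S.-O. Londen and H. Petzeltov\'a, Regularity and separation from potential barriers for the Cahn--Hilliard equation with singular potential, \emph{J. Evol. Equ.} 18 (2018).
\bibitem[MZ04]{MZ} A. Miranville and S. Zelik, Robust exponential attractors for Cahn--Hilliard type equations with singular potentials, \emph{Math. Methods Appl. Sci.} 27 (2004).
\bibitem[Peg87]{Peg} R.~L. Pego, Phase transitions in one-dimensional nonlinear viscoelasticity: admissibility and stability, \emph{Arch. Rational Mech. Anal.} 97 (1987).
\bibitem[Poi25]{Poi} A. Poiatti, The 3D strict separation property for the nonlocal Cahn--Hilliard equation with singular potential, \emph{Anal. PDE} 18 (2025), 109--139.
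\bibitem[Ste70]{Ste} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\end{thebibliography}

\end{document}
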